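# Coded Caching with Hybrid CSIT Beyond $K_P\le L$: The Exact Trade-Off under Uncoded Placement for Two Antennas and Many Perfect-CSIT Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $L$-antenna transmitter serves $K_P$ cache-aided users whose channels it knows perfectly and $K_F$ cache-aided users whose channels it knows only to finite precision. Bazco-Nogueras and Elia treated $K_P\le L$ and left $K_P>L$ open. We study the high-SNR delivery time under uncoded placement, with at least as many files as users and with fading that is independent over time. We prove a lower bound, given by a linear program with $O(K_FK_P)$ variables, that holds for all parameters and all delivery schemes. For $L=2$ the bound is the exact optimum for every $K_F$, once $K_P$ exceeds a threshold that depends only on the normalized cache size. For $L=2$ and $K_F=1$ it is exact for every $K_P\ge2$ and has a closed form. For every $L$, we determine exactly when the perfect-CSIT users together cost as much as one finite-precision user. The expected cost of $\lceil K_P/L\rceil$ such users is not optimal in general.

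## I. Introduction

The coded caching scheme of Maddah-Ali and Niesen [2] serves $K\gamma+1$ users at once when each of $K$ users stores a fraction $\gamma$ of a library. It is optimal under uncoded placement when there are at least as many files as users [3], [4]. With $L$ antennas and perfect channel state information at the transmitter (CSIT), zero-forcing raises this number to $K\gamma+L$ [5], [6]. Exact optimality results for this gain, and most recent designs, concern one-shot linear delivery [7], [8]. Interference alignment can do better, but the resulting trade-off was determined in general only up to constant factors [9], [10]. The same is true for partial CSIT [11].

Bazco-Nogueras and Elia [1] considered hybrid CSIT. A fixed set of $K_P$ users (P-users) provides perfect CSIT, and the other $K_F$ users (F-users) provide finite precision CSIT. For $K_P\le L$ they found that all P-users together cost as much as one F-user. For $K_P>L$ they expected a cost of $\lceil K_P/L\rceil$ F-users, which is achieved by giving a common cache to each group of $L$ P-users.

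In this work we give a converse for arbitrary $K_P$ under uncoded placement. We show that it is exact for two antennas when $K_P$ is large or $K_F=1$. We also find, for every $L$, the exact range of parameters in which the formula of [1] holds. There are three ingredients.

1. The converse splits the signal of an F-user into *levels*, according to how many F-users request or store each subfile. The P-users must be served within these levels.
2. For $L=2$, an alignment scheme serves the P-users at the rate allowed by the converse. The same channel uses carry a multicast stream for the F-users at no cost, provided that its content is stored by more P-users than the P-users' own content is.
3. Linear programming duality shows that, for large $K_P$, every optimal placement has this ordering property.

*Notation.* We write $[m]=\{1,\dots,m\}$, and set $\binom ab=0$ if $b>a$.

## II. System Model and Problem Definition

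### A. Communication Channel

User $k$ receives
$$Y_k(t)=\mathbf h_k(t)\mathbf X(t)+\zeta_k(t),$$
where $\mathbf X(t)\in\mathbb C^L$ has average power at most $P$ per antenna and the noise is i.i.d. standard complex Gaussian. The coefficients $h_{k,j}(t)$ are independent, and for each $(k,j)$ they are identically distributed over $t$. Their densities are bounded, and their magnitudes are bounded away from zero and infinity. The receivers know all the coefficients, which we denote by $\mathcal H$.

### B. Cache-aided Network

There are $K$ users and $N\ge K$ independent uniform files of $B$ bits each. Placement is *uncoded*: before the demands are known, each user stores a fixed set of at most $\gamma NB$ library bits, where $0<\gamma<1$. Each user then requests one file.

### C. Hybrid CSIT

We abbreviate $n=K_F\ge1$ and $m=K_P\ge1$, so that $K=n+m$. The transmitter knows the channels of the P-users. For the F-users it knows only the distributions, which is an instance of the bounded density assumption of [1], [12]. As in [1], the class of each user is known during placement. Our schemes use only the current channels of the P-users, while the converse allows noncausal knowledge of them.

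### D. Problem Definition

The transmit signal is an arbitrary function of the library, the demands and the CSIT. Let $T_u^\star(P)$ be the infimum number of channel uses per file bit with which every demand can be served with vanishing error probability as $B\to\infty$. The normalized delivery time is
$$\mathrm{NDT}_u=\limsup_{P\to\infty}T_u^\star(P)\log P.$$

## III. Main Results

A library bit has *type* $(s,r)$ if it is stored by exactly $s$ F-users and $r$ P-users. Define
$$\tau(r)=1-\frac rm+\frac{\binom{m-L}{r+1}}{L\binom mr},\qquad g(s)=\frac{n-s}{s+1}.$$
Let $\mathsf T$ be the minimum of $z_0+\dots+z_n$ over nonnegative numbers $z_a$ and distributions $x=(x_{s,r})$ of a random type $(s,r)$, subject to
$$\mathbb E[s]\le n\gamma,\qquad \mathbb E[r]\le m\gamma,\tag{1}$$
and, for $a=0,\dots,n$,
$$\sum_{j\le a}jz_j\ \ge\ \mathbb E\big[(n-s)\mathbf 1\{s<a\}\big],\tag{F$_a$}$$
$$\sum_{j\le a}z_j\ \ge\ \mathbb E\big[\tau(r)\mathbf 1\{s\le a\}\big].\tag{P$_a$}$$
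In our schemes, $z_a$ is the time spent at *level* $a$, during which $a$ F-users are served at once.

**Theorem 1.** For all $K_F$, $K_P$, $L$ and $\gamma$, we have $\mathrm{NDT}_u\ge\mathsf T$.

*Proof.* See Sections V-A and V-B. ∎

For $L=2$ and $m\ge2$ the function $\tau$ becomes
$$\tau(r)=\frac{m-r}{2(r+1)}\Big(1+\frac{r(r+1)}{m(m-1)}\Big).\tag{2}$$
It is decreasing and convex (see Appendix B). Let $\bar\tau$ be its piecewise linear interpolation on $[0,m]$.

**Theorem 2.** Let $L=2$.

(a) For every $\gamma$ there is $K_0(\gamma)$ such that $\mathrm{NDT}_u=\mathsf T$ for all $K_P\ge K_0(\gamma)$ and all $K_F$.

(b) If $K_F=1$, then for all $K_P\ge2$,
$$\mathrm{NDT}_u=\mathsf T=(1-\gamma)\big(1+\bar\tau(\rho_0)\big),\qquad \rho_0=\frac{\gamma(m-\rho_1)}{1-\gamma},$$
where $\rho_1$ is the least $\rho\ge0$ with $\bar\tau(\rho)\le(1-\gamma)/\gamma$.

*Proof.* The converse is Theorem 1, and the scheme is in Section IV. ∎

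**Remark 1.** For $L=2$, $K_F=1$ and $\gamma=1/2$, the optimum compares as follows with the delivery time expected in [1].

| $K_P$ | 2 | 3 | 4 | $\to\infty$ |
|---|---|---|---|---|
| $\mathrm{NDT}_u$ | $1/2$ | $3/5$ | $11/18$ | $\approx0.699$ |
| cost of $\lceil K_P/2\rceil$ F-users | $1/2$ | $2/3$ | $2/3$ | $1$ |

**Remark 2.** In the setting of Theorem 2(a), Appendix B also gives
$$0\le\mathrm{NDT}_u-\frac{K_F(1-\gamma)}{K_F\gamma+1}\le\frac{c(\gamma)}{K_F^2},$$
uniformly in $K_P$. Thus for fixed $\gamma$ and large $K_F$, an arbitrarily large population of P-users costs only a bounded number of F-users. Under the rule expected in [1], the excess would be of order $1/K_F$ as $K_P\to\infty$.

The next theorem holds for any number of antennas. Put $\Lambda=n+1$ and write $\Lambda\gamma=t+\delta$, with $t$ an integer and $0\le\delta<1$. Define
$$T_\Lambda=(1-\delta)\frac{\Lambda-t}{t+1}+\delta\,\frac{\Lambda-t-1}{t+2},\qquad p=(1-\delta)\frac{\Lambda-t}{\Lambda},\qquad q=\delta\,\frac{t+1}{\Lambda}.$$
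Here $T_\Lambda$ is the single-antenna delivery time for $K_F+1$ users.

**Theorem 3.** For every $L$ we have $\mathrm{NDT}_u\ge T_\Lambda$. Equality holds if and only if
$$K_P\,p\le L(p+q)\qquad\text{and, unless }t=K_F,\qquad K_P\,q\le L(p+q).\tag{3}$$

*Proof.* See Sections IV-D and V-C. ∎

Condition (3) always holds when $K_P\le L$. At cache sizes with $p=q$, it allows $2L$ P-users at the cost of one F-user.

**Remark 3.** The case $K_P\le L$ of Theorem 3 is [1, Theorem 1]. The converse in [1] applies the aligned image set inequality to an ordering of the users in which the P-user comes last, and then averages over all orderings. That inequality is not available when a P-user precedes an F-user, because the transmitter can null the data of the latter at the former. Our proof avoids such orderings and confirms the formula of [1].

## IV. Achievability of Theorem 2 and Theorem 3

### A. Placement

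Fix a feasible point $(x,z)$ of the linear program. A fraction $x_{s,r}$ of every file is split equally among the $\binom ns\binom mr$ sets consisting of $s$ F-users and $r$ P-users. Each subfile is stored by its set. By (1), the caches are not exceeded.

The requested bits of type $(s,r)$ that are missing at the F-users have total size $(n-s)x_{s,r}$. We call them *F-traffic*. Likewise, the *P-traffic* of this type has size $(m-r)x_{s,r}$. Repeated demands are treated as distinct.

### B. Transmit Signal

Delivery uses finite linear blocks. A block *delivers* a symbol if its recipient can almost surely isolate it, up to noise whose variance is finite and independent of $P$. With Gaussian coding across repetitions of the block, each delivered symbol carries $(1-o(1))\log P$ bits.

Call $r<m$ *attainable* if, for every set $\mathcal B$ of F-users and every $\epsilon>0$, there is a block of some length $\nu$ with the following properties.

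- It delivers $\nu$ symbols to each user of $\mathcal B$. Each of them has to be known to the rest of $\mathcal B$ and to a prescribed set of $r+1$ P-users.
- It delivers in total at least $\nu\big((m-r)/\tau(r)-\epsilon\big)$ symbols to the P-users. Each of them has to be known to $\mathcal B$ and to a prescribed set of $r$ other P-users.

**Lemma 1.** For every $L$, the values $r=0$ and $m-L\le r<m$ are attainable. For $L=2$, every $r<m$ is attainable.

We describe the two kinds of block here and verify them in Section IV-C.

*1) Case $r=0$ or $r\ge m-L$.* We use one channel use, with cache-aided zero-forcing as in [5], [6]. Choose a set $\mathcal J$ of $\min(r+L,m)$ P-users. Each user of $\mathcal J$ is sent a symbol that is known to $r$ other members of $\mathcal J$ and is nulled at the remaining ones. The symbols for $\mathcal B$ are known to $r+1$ members of $\mathcal J$, and their sum is nulled at the remaining ones. No beam has more than $L-1$ nulls.

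*2) Case $L=2$ and $1\le r\le m-2$.* Index the P-users by $[m]$, and put $\xi_k=h_{k,2}/h_{k,1}$ and $\omega=h_{1,1}$. A precoder is a pair $f=(f_0,f_1)$ of polynomials in $\xi_1,\dots,\xi_m,\omega$, evaluated at the current channel. After division by $h_{k,1}$, it reaches user $k$ with gain
$$y_k(f)=f_0+\xi_kf_1 .$$

**Lemma 2.** Let $2\le b\le m-1$, $\kappa=\frac12\big(1+\frac{b(b-1)}{m(m-1)}\big)$ and $\epsilon>0$. There are finite-dimensional complex spaces $V_{\mathcal A}$ of precoders, indexed by the $b$-subsets $\mathcal A$ of $[m]$, and spaces $I_k$ of polynomials, such that $V:=\sum_{\mathcal A}\dim V_{\mathcal A}>0$ and, for every $k$:

1. $y_k(V_{\mathcal A})\subseteq I_k$ whenever $k\notin\mathcal A$;
2. $y_k$ is injective on $\bigoplus_{\mathcal A\ni k}V_{\mathcal A}$ modulo $I_k$;
3. $\dim I_k+\sum_{\mathcal A\ni k}\dim V_{\mathcal A}\le(\kappa+\epsilon)V$.

*Proof.* See Appendix A. ∎

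Take $b=r+1$ and $\nu=\lfloor(\kappa+\epsilon)V\rfloor$. Since $\kappa<1$, we may assume $\nu\le V$. Choose a basis of each $V_{\mathcal A}$. By properties 1 and 2, these $V$ precoders are linearly independent. Mark any $\nu$ of them.

A basis precoder of $V_{\mathcal A}$ carries a sum of symbols, one for each $k\in\mathcal A$, where the symbol for $k$ is known to $(\mathcal B\cup\mathcal A)\setminus\{k\}$. If the precoder is marked, the sum also contains one symbol for each $i\in\mathcal B$, known to $(\mathcal B\cup\mathcal A)\setminus\{i\}$. All $V$ precoded sums are sent together in each of the $\nu$ channel uses. The precoders are bounded, so a constant scaling meets the power constraint.

### C. Received Signal

*1) Case $r=0$ or $r\ge m-L$.* At a user of $\mathcal J$, every undesired symbol is known or nulled. A user of $\mathcal B$ knows every undesired symbol. All desired gains are almost surely nonzero. For these values of $r$ we have $|\mathcal J|=(m-r)/\tau(r)$.

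*2) Case $L=2$ and $1\le r\le m-2$.* Evaluation at $\nu$ independent random points with a density is almost surely injective on any fixed space of polynomials of dimension at most $\nu$. By Lemma 2, P-user $k$ can therefore project out $I_k$ and separate the sums with $\mathcal A\ni k$. It then removes the symbols it knows.

User $i\in\mathcal B$ first removes all symbols but its own. Its $\nu$ symbols have gains $h_{i,1}f_0+h_{i,2}f_1$, which are linearly independent polynomials in $(\mathbf h_i,\xi,\omega)$. Hence it can separate them as well.

The P-users receive $bV\ge\nu b/(\kappa+\epsilon)$ symbols, and $b/\kappa=(m-r)/\tau(r)$ by (2). This proves Lemma 1. ∎

### D. Delivery Time

Let $a\le s'+1$, $a\le s$ and $r'>r$, with $r$ attainable. A block with $|\mathcal B|=a$ can then carry F-traffic of type $(s',r')$ together with P-traffic of type $(s,r)$. Repeat it under all permutations of the F-users and of the P-users, so that all subfiles of each of these two kinds are served equally.

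Up to $\epsilon$, one unit of time thus delivers $a$ units of F-traffic and $(m-r)/\tau(r)$ units of P-traffic. In particular, the P-traffic of type $(s,r)$ takes time $\tau(r)x_{s,r}$. Either kind of traffic may be absent. F-traffic alone is sent by ordinary multicasting, with no condition on $r'$.

Now spend time $z_0$ at level $0$, then time $z_1$ at level $1$, and so on. Serve each kind of traffic without pause, in order of increasing $s$ and, for equal $s$, of decreasing $r$. By (F$_a$) and (P$_a$), all traffic is served at levels that satisfy $a\le s'+1$ and $a\le s$. Hence $\sum_az_a$ is achievable if every $r<m$ in the support of $x$ is attainable and
$$r'>r\ \text{ whenever F-traffic }(s',r')\text{ and P-traffic }(s,r)\text{ are served simultaneously.}\tag{4}$$

Call $(x,z)$ *descending* if the following two conditions hold.

- **(D1)** If $(s',r')$ is in the support of $x$, with $s'<n$ and $r'<m$, then (F$_{s'}$) is tight.
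- **(D2)** If $(s',r')$ and $(s,r)$ are in the support of $x$, with $s'<s$ and $r<m$, then $r'>r$.

A descending point satisfies (4). Indeed, P-traffic has $r<m$, so we may assume $r'<m$. By (D1), the F-traffic with index $s'$ starts only after level $s'$ has ended. The simultaneous P-traffic therefore has $s>s'$, and (D2) applies.

**Lemma 3.** Let $L=2$. For every $\gamma$ there is $K_0(\gamma)$ such that, for all $m\ge K_0(\gamma)$ and all $n$, every optimal point of the linear program is descending.

*Proof.* See Appendix B. ∎

**Achievability of Theorem 2(a).** This follows from Lemmas 1 and 3. ∎

**Achievability of Theorem 2(b).** Increasing $s$ or $r$ preserves (F$_a$) and (P$_a$), so we may assume equality in (1). Let $\bar r_s=\mathbb E[r\mid s]$, so that $(1-\gamma)\bar r_0+\gamma\bar r_1=\gamma m$. By convexity it is optimal to put $r$, given $s$, on the integers adjacent to $\bar r_s$. The objective becomes
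$$(1-\gamma)\bar\tau(\bar r_0)+\max\{1-\gamma,\ \gamma\bar\tau(\bar r_1)\}.\tag{5}$$

From (2), $\frac{m-j}{m}\le\tau(j)\le\frac{m-j}{\min(j+2,m)}$ for integers $j$. Hence, for real $v\in[0,m]$,
$$\frac{m-v}{m}\le\bar\tau(v)\le\frac{m-v}{\min(\lfloor v\rfloor+2,\,m)}.\tag{6}$$
This gives $\rho_1\le\gamma m$ and $\rho_0\le m$.

For $\bar r_1\ge\rho_1$, expression (5) is nondecreasing in $\bar r_1$. For $\bar r_1<\rho_1$, it equals $(1-\gamma)\bar\tau(\bar r_0)+\gamma\bar\tau(\bar r_1)$. This function is convex with a minimum at $\bar r_1=\gamma m$, so it is nonincreasing in that range. Thus $\bar r_1=\rho_1$ is optimal, with $z_0=(1-\gamma)\bar\tau(\rho_0)$ and $z_1=1-\gamma$.

It remains to check (4). If $\rho_1>0$, then by (6)
$$\rho_0=\frac{m-\rho_1}{\bar\tau(\rho_1)}\ge\min(\lfloor\rho_1\rfloor+2,m),$$
so the point is descending. If $\rho_1=0$, the P-traffic at level $1$ has $r=0$ and lasts $\gamma m/2\le1-\gamma$. The F-traffic with $r'\ge1$ is served first and lasts $\min(1-\gamma,\gamma m)$, which is at least as long. ∎

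**Achievability of Theorem 3.** For $m\le L$, the scheme of [1] achieves $T_\Lambda$. For $m>L$, take
$$x_{t-1,m}=\frac{(1-\delta)t}{\Lambda},\quad x_{t,m-L}=\frac mLp,\quad x_{t,m}=p+q-\frac mLp,\quad x_{t+1,0}=g(t)q,$$
$$z_t=p,\qquad z_{t+1}=g(t)(p+q),\qquad z_{t+2}=g(t+1)\,x_{t+1,0}.$$
All other variables are zero, and the entries whose indices are out of range vanish.

By the first condition in (3), $x$ is a distribution. Direct substitution shows that (1), all (F$_a$) and (P$_t$) are tight, and that $\sum_az_a=T_\Lambda$. Since $\tau(0)=m/L$, the second condition in (3) gives (P$_a$) for $a>t$. The point is descending and uses only $r\in\{0,m-L,m\}$, so Lemma 1 applies. ∎

## V. Converse of Theorem 1 and Theorem 3

### A. Lower Bounding the Achievable Delivery Time

Consider codes of length $\nu=TB$, with $T\log P$ bounded. We write $\lesssim$ for an inequality that holds up to a term that vanishes when $B\to\infty$ and then $P\to\infty$.

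Fix distinct demands. A *message* is the part of the file requested by a user $k$ that is stored by exactly a given set of users not containing $k$. Its *label* is that set together with $k$.

For a family $\mathcal S$ of labels, we use the following notation.

- $W_{\mathcal S}$ is the collection of messages with labels in $\mathcal S$, and $\overline W_{\mathcal S}$ consists of all other library bits.
- $R_k(\mathcal S)$ is the size, divided by $B$, of the messages of user $k$ in $W_{\mathcal S}$.
- $\mathcal S^{-\mathcal U}$ is the family of labels in $\mathcal S$ that avoid the set of users $\mathcal U$.

Define
$$f_k(\mathcal S)=\tfrac1B\,I(W_{\mathcal S};Y_k^\nu\mid\overline W_{\mathcal S},\mathcal H).$$
Define $f_{\rm P}$ in the same way from the outputs of all P-users together. Because the messages are independent, these set functions are nondecreasing and submodular.

**Lemma 4.** For every family $\mathcal S$:

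1. $R_k(\mathcal S)+f_k(\mathcal S^{-k})\lesssim f_k(\mathcal S)$ for every user $k$. If $k$ is a P-user, the same holds with $f_{\rm P}$ in place of $f_k$.
2. $f_{\rm P}(\mathcal S)\lesssim\sum_{k\in\mathcal Q}f_k(\mathcal S)$ for every set $\mathcal Q$ of $L$ P-users.
3. $f_k(\mathcal S)\lesssim f_i(\mathcal S)$ for every user $k$ and every F-user $i$.

*Proof.* For part 1, we have
$$B\big(f_k(\mathcal S)-f_k(\mathcal S^{-k})\big)=I(W_{\mathcal S\setminus\mathcal S^{-k}};Y_k^\nu\mid\overline W_{\mathcal S},\mathcal H).$$
By the chain rule, moving the other users' messages in $W_{\mathcal S\setminus\mathcal S^{-k}}$ into the conditioning does not increase this quantity. The conditioning then includes the whole cache of user $k$, and Fano's inequality applies. The same argument works for $f_{\rm P}$.

For part 2, the noises are independent, so the outputs in $\mathcal Q$ jointly contribute at most $\sum_{k\in\mathcal Q}f_k(\mathcal S)$. Let $\mathbf H_{\mathcal Q}$ be their channel matrix. For any other user $k$, the difference $Y_k-\mathbf h_k\mathbf H_{\mathcal Q}^{-1}Y_{\mathcal Q}$ contains only noise. So this user adds at most $T\,\mathbb E\log(1+\|\mathbf h_k\mathbf H_{\mathcal Q}^{-1}\|^2)$. The expectation is finite, because the coefficients and their densities are bounded, and $T\to0$.

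Part 3 is the aligned image set inequality of Davoodi and Jafar [12]. Appendix C gives a proof in the form needed here. ∎

### B. Proof of Theorem 1

Let $f$ be the function $f_i$ of one fixed F-user. By part 3 of Lemma 4, it agrees with that of every other F-user up to vanishing terms.

The *level* of a label is the number of F-users in it. List all labels in order of nondecreasing level, and let $\Delta_e\ge0$ be the increase of $f$ when label $e$ is added to its predecessors. As in Edmonds' greedy algorithm [15], submodularity gives
$$f(\mathcal S)\ge\sum_{e\in\mathcal S}\Delta_e,$$
with equality for initial segments of the list.

Let $z_a$ be the sum of $\Delta_e$ over the labels of level $a$, and let $\mathcal S_a$ be the family of labels of level at most $a$. Then $f(\mathcal S_a)=\sum_{j\le a}z_j$ and $\sum_az_a\lesssim T\log P$.

*F-users.* For each F-user $i$,
$$R_i(\mathcal S_a)\lesssim f(\mathcal S_a)-f(\mathcal S_a^{-i})\le\sum_{e\in\mathcal S_a,\ e\ni i}\Delta_e.$$
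Summing over $i$ gives
$$\sum_iR_i(\mathcal S_a)\lesssim\sum_{j\le a}jz_j.\tag{7}$$

*P-users.* Suppose that $m>L$. Order the P-users as $k_1,\dots,k_m$ and put $\mathcal Q=\{k_1,\dots,k_L\}$. For $k\in\mathcal Q$, parts 1 and 3 of Lemma 4 give
$$R_k(\mathcal S_a)+f_k(\mathcal S_a^{-\mathcal Q})\lesssim f(\mathcal S_a).$$
Sum over $k\in\mathcal Q$ and apply part 2. Then apply part 1 to $f_{\rm P}$ for $k_{L+1},\dots,k_m$ in turn, as in the acyclic bound of [3], [4]. This gives
$$\sum_{j\le L}R_{k_j}(\mathcal S_a)+\sum_{j>L}R_{k_j}\big(\mathcal S_a^{-\{k_1,\dots,k_{j-1}\}}\big)\lesssim L\sum_{j\le a}z_j.\tag{8}$$
If $m\le L$, we use $R_k(\mathcal S_a)\lesssim\sum_{j\le a}z_j$ instead.

*Averaging.* Let $x$ be the distribution of the type of a uniformly chosen library bit. It satisfies (1). Average the numbers $z_a$ and the inequalities above over all distinct demands and all orderings of the P-users. Then (7) becomes (F$_a$).

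In (8), a bit of type $(s,r)$ with $s\le a$ receives weight
$$L\Big(1-\frac rm\Big)+\sum_{j=L+1}^m\frac{\binom{m-j}{r}}{\binom mr}=L\tau(r),$$
so (8) becomes (P$_a$). The same holds for $m\le L$, where $\tau(r)=1-r/m$.

Thus $(x,z)$ is bounded and is feasible up to vanishing terms. Passing to a convergent subsequence proves Theorem 1. ∎

### C. Proof of Theorem 3

We first state the dual program. Let $\alpha_1\ge\dots\ge\alpha_n\ge\alpha_{n+1}=0$ and $1\ge\theta_0\ge\dots\ge\theta_n\ge\theta_{n+1}=0$, with $a\alpha_a+\theta_a\le1$ for $a\in[n]$. Weighting (F$_a$) by $\alpha_a-\alpha_{a+1}$ and (P$_a$) by $\theta_a-\theta_{a+1}$ gives
$$\sum_az_a\ge\mathbb E\big[(n-s)\alpha_{s+1}+\theta_s\tau(r)\big].\tag{9}$$
The dual maximizes $C-\lambda n\gamma-\mu m\gamma$ over such $\alpha,\theta$, real $C$, and $\lambda,\mu\ge0$, subject to
$$(n-s)\alpha_{s+1}+\theta_s\tau(r)+\lambda s+\mu r\ge C\quad\text{for all types }(s,r).\tag{10}$$

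Put $D=(t+1)(t+2)$, and for indices $a\le n$ choose
$$(\alpha_a,\theta_a)=\begin{cases}\Big(\dfrac{2t+3-a}{D},\ \dfrac{(t+1-a)(t+2-a)}{D}\Big),&a\le t+2,\\[1ex](1/a,\ 0),&a>t+2,\end{cases}$$
$$\lambda=\frac{n+3}{D},\qquad\mu=\frac{2}{mD},\qquad C=\frac{2(n+2)(t+1)}{D}-1.$$

For $s\le t+1$, write $v=t+1-s$. Then $D$ times the slack in (10) equals
$$2\Big(1-\frac rm\Big)v(v-1)+\frac rm(v-1)(v-2)+v(v+1)\Big(\tau(r)-1+\frac rm\Big)\ \ge\ 0.\tag{11}$$
For $s\ge t+1$, the left side of (10) is $g(s)+\lambda s+\mu r$, which is strictly increasing in $s$. So this dual point is feasible. Its value is $(n+2)(2t+2-\Lambda\gamma)/D-1=T_\Lambda$, and hence $\mathrm{NDT}_u\ge\mathsf T\ge T_\Lambda$.

Now let $m>L$ and $\mathrm{NDT}_u=T_\Lambda$. Then this dual point is optimal. At any primal optimum, complementary slackness makes (1), all (F$_a$), and (P$_a$) for $a\le t$ tight. By (11), the only possible types are $(t-1,m)$, $(t,r)$ with $r\ge m-L$, and $(t+1,0)$.

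Let $x_-,x_\circ,x_+$ be the masses of these three groups, and let $p'=\mathbb E[(1-r/m)\mathbf 1\{s=t\}]$. Tightness gives $z_t=p'$ and
$$x_-+x_\circ+x_+=1,\qquad t+x_+-x_-=n\gamma,\qquad p'+x_+=1-\gamma,\qquad tp'=(\Lambda-t)x_-.$$
This system has a unique solution, in which $p'=p$, $x_\circ=p+q$ and $x_+=g(t)q$.

Since $r\ge m-L$ in the middle group, $p\le(L/m)(p+q)$. If $t<n$, then (P$_{t+1}$) gives $(m/L)x_+\le z_{t+1}=g(t)(p+q)$. These are the conditions (3). ∎

## VI. Conclusions

Under uncoded placement, one small linear program bounds the delivery time with hybrid CSIT for all parameters. For two antennas it is exact when $K_P\ge K_0(\gamma)$ or $K_F=1$. For any number of antennas, it identifies exactly when the P-users cost a single F-user. In the optimal placements found here, bits stored by more F-users are stored by fewer P-users, and this lets the two classes share the same channel uses.

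Outside the range of Theorem 3, we do not claim that the bound is tight for $L\ge3$, or for $L=2$ with $K_F\ge2$ and small $K_P$. We have not optimized $K_0(\gamma)$. The alignment blocks are long and rely on time-varying channels, so the results concern high SNR only.

## Appendix A: Proof of Lemma 2

The precoders will be polynomials that vanish to prescribed orders where $b$ users have the same channel direction. Lemma 5 adapts the test-curve argument of Keel and McKernan [13, Lemma 4.8]. The weighted count that follows it is an elementary substitute for the duality between effective divisors and movable curves [14]. Neither result is needed as an input.

### 1) Vanishing orders

For now we omit $\omega$. Identify a pair $(f_0,f_1)$ with the polynomial $f=f_0+\xi_0f_1$, where $\xi_0$ is a new variable. Then $y_k(f)$ is obtained by setting $\xi_0=\xi_k$. Write $\deg_k$ for the degree in $\xi_k$.

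For a nonempty set $\mathcal C\subseteq\{0,\dots,m\}$, substitute $\xi_c=u+w_c$ for all $c\in\mathcal C$. Let $\operatorname{ord}_{\mathcal C}f$ be the least total degree in $w$ of a term of the result. This order is additive on products.

Put $\Gamma=\binom mb$ and $\beta_0=\frac12\binom{m-2}{b-2}$, so that $\kappa=\frac12+\beta_0/\Gamma$.

**Lemma 5.** Every nonzero $f=f_0+\xi_0f_1$ satisfies
$$\sum_{|\mathcal A|=b}\operatorname{ord}_{\mathcal A\cup\{0\}}f\le\beta_0\sum_{k=1}^m\deg_kf+\frac\Gamma2.\tag{12}$$
Every nonzero $\varphi\in\mathbb C[\xi_1,\dots,\xi_m]$ satisfies $\sum_{|\mathcal A|=b}\operatorname{ord}_{\mathcal A}\varphi\le\beta_0\sum_k\deg_k\varphi$.

*Proof.* Fix $\mathcal C$. Let $o=\operatorname{ord}_{\mathcal C}f$ and $d=\sum_{c\in\mathcal C}\deg_cf$. Let $G(u,w)\ne0$ be the part of degree $o$ in $w$. It also depends on the variables outside $\mathcal C$.

We first show that $\deg_uG\le d-2o$. Replace $\xi_c$ by $1/\xi_c$ in $f$ for all $c\in\mathcal C$, and multiply by $\prod_{c\in\mathcal C}\xi_c^{\deg_cf}$. The result is a polynomial. Since
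$$\frac1{u+w_c}=\frac1u-\frac{w_c}{u^2}+O(w_c^2),$$
its part of degree $o$ in $w$ is $(-1)^ou^{d-2o}G(1/u,w)$. This must be a polynomial in $u$, which proves the claim.

For each $k\notin\mathcal C$, the polynomial $G$ is divisible by $u-\xi_k$ to the power $\operatorname{ord}_{\mathcal C\cup\{k\}}f-o$. Therefore
$$\sum_{k\notin\mathcal C}\big(\operatorname{ord}_{\mathcal C\cup\{k\}}f-o\big)\le d-2o.\tag{13}$$

Let $\bar d$ be the average of $\deg_kf$ over $k\in[m]$. Let $c_j+\frac12$ be the average of $\operatorname{ord}_{\mathcal A\cup\{0\}}f$ over the $j$-subsets $\mathcal A$ of $[m]$. Averaging (13), and using $\deg_0f\le1$, gives
$$(m-j)c_{j+1}\le j\bar d+(m-j-2)c_j.$$
Starting from $c_0=-\frac12$, induction gives $c_j\le\bar d\,\frac{j(j-1)}{2(m-1)}$ for $j\le m-1$. The case $j=b$ is (12). For the second statement, apply (12) to $\varphi^l$ and let $l\to\infty$. ∎

### 2) Interpolation

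A space of pairs of polynomials has *rank one* if $f_0f_1'=f_1f_0'$ for all its elements $f,f'$.

**Lemma 6.** Let $X$ be a finite-dimensional space of pairs of polynomials, in which every rank-one subspace has dimension at most $\varrho$. There is a set $\mathcal Z$ of points such that evaluation $X\to(\mathbb C^2)^{\mathcal Z}$ is onto and
$$|\mathcal Z|\ge\min\{\tfrac12\dim X-1,\ \dim X-\varrho\}.$$

*Proof.* Let $j$ be the largest number of points for which evaluation can be onto, and call such $j$-tuples good. They form a nonempty Zariski-open set. The kernel of a good tuple has dimension $e=\dim X-2j$. It has rank one, since otherwise another point could be added. If $e\le2$ or $j=0$, we are done.

Otherwise, consider two good tuples that differ in one point. Their kernels lie in a common space of dimension $e+2$, so they share a nonzero element. Hence all elements of the two kernels are proportional over the field of rational functions. Any two good tuples are connected by such one-point changes, through a generic tuple. So all the kernels lie in a single rank-one subspace $X_1$.

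A generic point imposes at least one condition on any nonzero space. A generic tuple therefore gives $e\le\dim X_1-j\le\varrho-j$, that is, $j\ge\dim X-\varrho$. ∎

### 3) The construction

Below, $\mathcal A$ ranges over the $b$-subsets of $[m]$. A *profile* is an integer vector $\pi=\big((d_k)_k,(o_{\mathcal A})_{\mathcal A}\big)$, with negative entries allowed. Denote the unit vectors by $\mathbf d_k$ and $\mathbf o_{\mathcal A}$, and put $\mathbf o=\sum_{\mathcal A}\mathbf o_{\mathcal A}$. Let
$$R(\pi)=\{\varphi\in\mathbb C[\xi_1,\dots,\xi_m]:\ \deg_k\varphi\le d_k\ \ \forall k,\ \ \operatorname{ord}_{\mathcal A}\varphi\ge o_{\mathcal A}\ \ \forall\mathcal A\}.$$
We define three more families of spaces.

- $X(\pi)$ consists of the pairs $f\in R(\pi)^2$ with $\operatorname{ord}_{\mathcal A\cup\{0\}}f>o_{\mathcal A}$ for all $\mathcal A$.
- $J_k(\pi)=R\big(\pi+\mathbf d_k+\sum_{\mathcal A\ni k}\mathbf o_{\mathcal A}\big)$.
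- $U_{\mathcal A}(\pi)$ consists of the pairs $(\varphi,0)$, with $\varphi$ in a fixed complement of $R(\pi+\mathbf o)$ in $R(\pi+\mathbf o-\mathbf o_{\mathcal A})$.

For each profile, these spaces have the following properties:

(i) $y_k(X)\subseteq J_k$;

(ii) $y_k(U_{\mathcal A})\subseteq J_k$ if $k\notin\mathcal A$;

(iii) $y_k$ is injective on $\bigoplus_{\mathcal A\ni k}U_{\mathcal A}$ modulo $J_k$.

The first two follow from the definitions. For (iii), a nonzero element of $U_{\mathcal A}$ has order exactly $o_{\mathcal A}$ along $\mathcal A$. Elements of $J_k$ and of the other spaces $U_{\mathcal A'}$ have larger order there.

*Counting dimensions.* Fix $\beta>\beta_0$ and a small $\eta>0$. Put
$$\ell(\pi)=\beta\sum_kd_k-\sum_{\mathcal A}o_{\mathcal A},\qquad\Sigma=\sum_\pi e^{-\eta\ell(\pi)}\dim R(\pi).$$
If $R(\pi)\ne0$, then all $d_k\ge0$, and by Lemma 5 the positive entries $o_{\mathcal A}$ sum to at most $\beta_0\sum_kd_k$. So $\ell$ grows linearly in $\|\pi\|$ on these profiles, while the dimensions grow polynomially. Hence $0<\Sigma<\infty$.

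For a family of spaces $E$, write $\langle E\rangle=\Sigma^{-1}\sum_\pi e^{-\eta\ell(\pi)}\dim E(\pi)$. Shifting the index gives the exact identity
$$\langle R(\cdot+v)\rangle=e^{\eta\ell(v)}\quad\text{for every integer vector }v.\tag{14}$$

Let $f\in R(\pi)^2$ and fix any $k\in\mathcal A$. Since $f=y_k(f)+(\xi_0-\xi_k)f_1$, the condition for $\mathcal A$ in the definition of $X(\pi)$ holds as soon as $\operatorname{ord}_{\mathcal A}y_k(f)>o_{\mathcal A}$. It therefore has codimension at most $\dim R(\pi+\mathbf d_k)-\dim R(\pi+\mathbf d_k+\mathbf o_{\mathcal A})$.

With $\Gamma_1=\binom{m-1}{b-1}$, identity (14) now gives
$$\langle X\rangle\ge2-\eta\Gamma-O(\eta^2),\qquad\langle J_k\rangle=1+\eta(\beta-\Gamma_1)+O(\eta^2),\qquad\langle U_{\mathcal A}\rangle=\eta+O(\eta^2).$$
The implied constants depend only on $m$, $b$ and $\beta$.

*Combining profiles.* Form a list $\pi_1,\pi_2,\dots$ in which each profile $\pi$ of a finite set appears $\lfloor Me^{-\eta\ell(\pi)}/\Sigma\rfloor$ times. For a family $E$, put $\hat E=\bigoplus_j\omega^jE(\pi_j)$. Properties (i)–(iii) pass to these sums.

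We always have $\dim\hat E\le M\langle E\rangle$. Choose the finite set, and then $M\ge\eta^{-2}$, so large that also $\dim\hat E\ge M(\langle E\rangle-\eta^2)$ for $E=X$ and for every $E=U_{\mathcal A}$.

Consider a nonzero rank-one subspace of $\hat X$. The leading coefficients in $\omega$ of its elements are all polynomial multiples of one pair $f$ with coprime entries. If $\varphi f\in X(\pi)$, then $\varphi\in R(\pi+v)$, where
$$v=\big((-\deg_kf)_k,\ (1-\operatorname{ord}_{\mathcal A\cup\{0\}}f)_{\mathcal A}\big).$$
By (12), $\ell(v)\le-\Gamma/2$. So the subspace has dimension at most $\sum_j\dim R(\pi_j+v)\le Me^{-\eta\Gamma/2}$. Lemma 6 therefore gives a set $\mathcal Z$ such that $\hat X\to(\mathbb C^2)^{\mathcal Z}$ is onto and
$$|\mathcal Z|\ge M\big(1-\eta\Gamma/2-O(\eta^2)\big).$$

*Removing the unused dimensions.* Add to each basis element of $\hat U_{\mathcal A}$ an element of $\hat X$ so that the sum vanishes on $\mathcal Z$. Let $V_{\mathcal A}$ be the span of these sums. Let $I_k$ consist of the elements of $\hat J_k$ that vanish on $\mathcal Z$. Properties 1 and 2 of Lemma 2, and the equality $\dim V_{\mathcal A}=\dim\hat U_{\mathcal A}$, follow from (i)–(iii).

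By (i), evaluation $\hat J_k\to\mathbb C^{\mathcal Z}$ is onto, so $\dim I_k=\dim\hat J_k-|\mathcal Z|$. Consequently
$$\dim I_k+\sum_{\mathcal A\ni k}\dim V_{\mathcal A}\le M\big(\eta(\beta+\Gamma/2)+O(\eta^2)\big),\qquad V=M\big(\eta\Gamma+O(\eta^2)\big).$$
Taking $\beta$ close to $\beta_0$, and then $\eta$ small, gives property 3. ∎

## Appendix B: Proof of Lemma 3

Fix a primal optimum $(x,z)$ and an optimum of the dual in Section V-C. Put $u_0=0$ and $u_a=\max_{1\le j\le a}j\alpha_j$. Replace $\alpha_a$ by $u_a/a$ and $\theta_a$ by $1-u_a$. This keeps both sequences nonincreasing and decreases no entry, so the dual point remains optimal. We may therefore assume
$$u_a=a\alpha_a=1-\theta_a.$$

Define
$$\psi(\theta)=\min_r\,[\theta\tau(r)+\mu r],\qquad c(s)=(n-s)\alpha_{s+1}+\psi(\theta_s)+\lambda s.$$
Then $c(s)\ge C$ for all $s$. Complementary slackness gives three facts.

- If $(s,r)$ is in the support of $x$, then $c(s)=C$ and $r$ is a minimizer in $\psi(\theta_s)$.
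- If (F$_a$) is slack, then $\alpha_a=\alpha_{a+1}$.
- If (P$_a$) is slack, then $\theta_a=\theta_{a+1}$.

### 1) Slopes of $\tau$

By (2), the differences $\sigma_r=\tau(r)-\tau(r+1)$ satisfy
$$\sigma_r=\frac12\Big[\frac{m+1}{(r+1)(r+2)}+\frac{2r+1-m}{m(m-1)}\Big]\ge\frac{m+1}{4(r+1)(r+2)},$$
$$0\le\sigma_{r-1}-\sigma_r\le\frac{m+1}{r(r+1)(r+2)}.$$

A value $r<m$ is a minimizer in $\psi(\theta)$ exactly when $\mu/\sigma_{r-1}\le\theta\le\mu/\sigma_r$, where the lower end is $0$ for $r=0$. This interval has length at most $16\mu(r+1)/(m+1)$. Also $\tau(r)\le(m+1)/(r+1)$. Hence
$$|\theta-\theta'|\le16\mu\ \text{ and }\ |\psi(\theta)-\psi(\theta')|\le16\mu\quad\text{if }\theta,\theta'\text{ share a minimizer }r<m.\tag{15}$$

### 2) The multiplier $\mu$ is small

We show that, for $m\ge K_0(\gamma)$ and every $n$,
$$\alpha_n>8(n+1)\mu.\tag{16}$$

For fixed $y\in(0,1)$, as $m\to\infty$,
$$\tau(\lfloor ym\rfloor)\to\frac{(1-y)(1+y^2)}{2y}<\frac{1-y}{y},\qquad m\sigma_{\lfloor ym\rfloor}\to\tfrac12(y^{-2}+2y-1).$$
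The second limit is strictly decreasing in $y$. We can therefore fix $0<\gamma_1<\gamma_2<\gamma$, $\tau^*<(1-\gamma)/\gamma$ and $c_1\in(0,1)$, all depending only on $\gamma$, with the following property. For large $m$, the integers $r_j=\lfloor\gamma_jm\rfloor$ satisfy
$$\tau(r_1)\le\tau^*,\qquad\sigma_{r_2}\le(1-c_1)\sigma_{r_1}.$$

*Claim 1: $u_n\ge c_1$.* This is clear if $\theta_n=0$. Otherwise (P$_n$) is tight, so $\mathsf T=\mathbb E[\tau(r)]$. Adding (F$_n$) to (P$_0$), …, (P$_{n-1}$) gives $n\mathsf T\ge\mathbb E[(n-s)(1+\tau(r))]$. Thus $\mathbb E[s\tau(r)]\ge n(1-\gamma)$.

Since $\mathbb E[s]\le n\gamma$, some type in the support has $\tau(r)\ge(1-\gamma)/\gamma$, and so $r<r_1$. This gives $\theta_n\le\mu/\sigma_{r_1}$. In particular $\mu>0$, so $\mathbb E[r]=\gamma m$, and some type in the support has $r>r_2$. This gives $\mu\le\sigma_{r_2}$. Hence $\theta_n\le1-c_1$.

*Claim 2: $\mu\le c_2/(mn^2)$, with $c_2$ depending only on $\gamma$.* Inequality (9) with $\alpha_a=1/a$ and $\theta=0$, followed by Jensen's inequality, gives $\mathsf T\ge g(n\gamma)$. We construct a feasible point with $\mathbb E[r]\le\gamma_2m$ and value at most $g(n\gamma)+c_3/n^2$, where $c_3$ depends only on $\gamma$. By (9) and (10), its value is at least $\mathsf T+\mu m(\gamma-\gamma_2)$. This proves the claim, and also Remark 2.

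Fix an integer $J\ge1/(\gamma_2-\gamma_1)$. Let $s$ be uniform on a window of $J$ consecutive integers. Put $r=m$ at the lowest of them and $r=r_1$ at the others, and put $z_{s+1}=g(s)/J$ for $s$ in the window. Mix two adjacent windows so that $\mathbb E[s]=n\gamma$.

For $n\ge n_0(\gamma)$, both windows lie in $[n\gamma/2,n-1]$, and $g\ge\tau^*$ on them. The point is then feasible. Since $|s-n\gamma|\le J$ and $g''=O_\gamma(n^{-2})$ on this range, its value is
$$\mathbb E[g(s)]\le g(n\gamma)+O_\gamma(n^{-2}).$$
For $n<n_0(\gamma)$, take $(s,r)=(0,r_1)$, $z_0=\tau^*$ and $z_1=n$, and enlarge $c_3$.

The two claims give $n\alpha_n=u_n>16n^2\mu$ once $m>16c_2/c_1$. This implies (16).

### 3) Proof of (D1)

Constraint (F$_0$) is always tight. Let $(a,r)$ be in the support, with $1\le a<n$ and $r<m$. Suppose that (F$_a$) is slack, so that $\alpha_a=\alpha_{a+1}$.

Then $(n-s)\alpha_{s+1}$ has a nonpositive second difference at $s=a$. Since $a$ minimizes $c$,
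$$\psi(\theta_{a-1})+\psi(\theta_{a+1})\ge2\psi(\theta_a).$$
On the other hand,
$$\theta_{a-1}-\theta_a\le\alpha_a=\theta_a-\theta_{a+1}.$$
The increasing affine function $\theta\tau(r)+\mu r$ lies above $\psi$ and touches it at $\theta_a$. The two displayed inequalities force it to touch $\psi$ at $\theta_{a+1}$ as well. By (15), $\alpha_a\le16\mu$, which contradicts (16).

### 4) Proof of (D2)

Suppose that $(s',r')$ and $(s,r)$ are in the support, with $s'<s$ and $r'\le r<m$. Then $\theta_{s'}\le\mu/\sigma_{r'}\le\mu/\sigma_r$, so $r$ is a minimizer at each of $\theta_{s'},\dots,\theta_s$.

Let $i$ be the largest first coordinate below $s'$ in the support, or $i=-1$ if there is none. By (D1), (F$_{s'}$) is tight. It has the same right side as (F$_{i+1}$), so $z_l=0$ for $i+2\le l\le s'$. Since $\tau(r')x_{s',r'}>0$, the constraints (P$_l$) are slack for $i+1\le l<s'$. Thus $\theta_{i+1}=\dots=\theta_{s'}$. Together with (15), this gives
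$$\theta_l-\theta_{l+1}\le16\mu,\qquad\psi(\theta_l)-\psi(\theta_{l+1})\le16\mu\qquad(i<l<s).$$

If $i=-1$, the case $l=0$ gives $\alpha_1\le16\mu$, contrary to (16).

If $i\ge0$, use $(n-l)\alpha_{l+1}=g(l)u_{l+1}$ and the monotonicity of $u$ and $\psi$. For $i<l<s$,
$$\begin{aligned}c(l-1)-2c(l)+c(l+1)&\ge u_{l+1}\big(g(l-1)-2g(l)+g(l+1)\big)-16\mu\big(g(l-1)+1\big)\\&=\frac{n+1}{l}\Big(\frac{2\alpha_{l+1}}{l+2}-16\mu\Big)>0,\end{aligned}$$
where the last step is (16). So $c$ is strictly convex on $\{i,\dots,s\}$. This contradicts $c(i)=c(s')=c(s)=C$. ∎

## Appendix C: Proof of Lemma 4, Part 3

We follow the argument of [12]. Let $k\ne i$. Condition on $\overline W_{\mathcal S}$ and on all channels except those of user $i$, which we denote by $\mathbf h_i$. The input $\mathbf X^\nu$ is then independent of $\mathbf h_i$. All bounds below are averaged over this conditioning at the end.

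Let $U$ and $V$ be the sequences $\mathbf h_i(t)\mathbf X(t)$ and $\mathbf h_k(t)\mathbf X(t)$, with real and imaginary parts rounded down. The rounding errors and the noise have bounded variance, so
$$I(\mathbf X^\nu;Y_k^\nu)\le H(V)+O(\nu),\qquad I(\mathbf X^\nu;Y_i^\nu\mid\mathbf h_i)\ge H(U\mid\mathbf h_i)-O(\nu).$$
Write $\mathbf X^\nu$ as a function of $V$ and of a variable $\Omega$ independent of $(V,\mathbf h_i)$. Then
$$H(U\mid\mathbf h_i)\ge H(U\mid\mathbf h_i,\Omega)=H(V)-H(V\mid U,\mathbf h_i,\Omega).$$

Given $\Omega$ and $\mathbf h_i$, call two values $v,v'$ of $V$ *aligned* if their inputs give the same $U$. At time $t$, the two inputs differ on some antenna by at least a constant times $|v_t-v'_t|-2$. The densities of the coefficients of user $i$ are bounded, so for a constant $c_0$,
$$\Pr(v,v'\text{ aligned}\mid\Omega)\le\prod_{t}\frac{c_0}{1+|v_t-v_t'|^2}.$$

Put $w(v)=e^{-\|v\|^2/P}$. Bound the conditional entropy by the cross-entropy with the distribution proportional to $w$ on each aligned class. Jensen's inequality then gives
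$$H(V\mid U,\mathbf h_i,\Omega)\le\mathbb E\log\frac1{w(V)}+\nu\log\Big(\sup_{a\in\mathbb Z^2}\sum_{a'\in\mathbb Z^2}\frac{c_0\,e^{-|a'|^2/P}}{1+|a-a'|^2}\Big).$$
The first term is $O(\nu)$ by the power constraint. The inner sum is $O(\log P)$, as one sees by splitting it at $|a-a'|^2=P$.

Therefore $f_k(\mathcal S)-f_i(\mathcal S)\le O(T\log\log P)$, which vanishes because $T\log P$ is bounded. ∎
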